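# Shrinkage Estimators for Many Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein shrinkage lowers risk under a given quadratic loss. This paper asks when one estimator lowers risk under every loss in a given family. We study asymptotically normal estimators of $k$ parameters, adjusted by an arbitrary function of $r\ge 3$ estimated smooth restrictions, and compare local asymptotic risks. When $r=k$ the results are exact for a normal mean with known covariance matrix, and cover all estimators.

We give a necessary and sufficient condition for any compact family of nonzero weight matrices. The matrices need not commute or have full rank.

We then connect the problem with phase retrieval. For $r=k$, a compact family of positive definite losses has a common improvement whenever the losses fail to determine the estimation error up to sign, however ill-conditioned the family may be.

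Finally, we count the losses that one estimator can serve. If $r-1$ is a power of two, any $2r-2$ positive definite quadratic losses have a common improvement, and some sets of $2r-1$ have none. For general $r$, the largest number that can be guaranteed lies between $2r-6\log_2 r-6$ and $2r-2$. The results establish existence, and the gains may be small.

## 1 Introduction

Let $X\sim \mathrm N(\theta,I_k)$, and measure the error of an estimator $T$ by $(T-\theta)'K(T-\theta)$. For small $\tau>0$, the estimator of James and Stein (1961),

$$T=X-\tau\frac{X}{|X|^2}, \tag{1}$$

has smaller risk than $X$ at every $\theta$, provided that

$$\operatorname{tr}(K)>2\lambda_{\max}(K). \tag{2}$$

When (2) fails, a linear change of the shrinkage term restores dominance for any $K$ of rank at least three. The corrected estimator, however, depends on $K$.

Hansen (2008) carried this theory over to asymptotically normal estimators and nonlinear restrictions. He built a weight matrix into the estimator, and then asked what happens if risk is evaluated with another one. His answer is a sufficient condition which holds when the two matrices are close. The question matters because an estimate is published once and then used by readers with different objectives. Shrinkage is a safe replacement for unrestricted estimation only if none of them loses by it.

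This paper determines which families of weight matrices admit a common improvement. We describe the results here for a normal mean in dimension $k\ge3$.

First, we give an exact criterion for compact families. A common improvement exists unless the convex hull of the family supports a divergence-free matrix field whose mass grows quadratically. For rotation-invariant families the criterion reduces to (2). Thus (2) is then necessary for the existence of any improvement, whatever its form.

Second, we show that other families allow much more. Suppose the family is compact and positive definite, and that two errors, not equal up to sign, receive the same loss from each member. Then a common improvement exists. No bound on the condition numbers is needed.

Third, we obtain a converse for weighted sums of squared errors of linear combinations $a_1'\theta,\dots,a_m'\theta$, where the $a_j$ span $\mathbb R^k$. A common improvement exists for every bound on the ratios of the weights if and only if the $a_j$ lie in two hyperplanes.

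Fourth, we count the losses that can always be served. In three dimensions, any four positive definite quadratic losses have a common improvement, while there are five for which $X$ is the only estimator minimax under all of them. Whenever $k-1$ is a power of two, the corresponding numbers are $2k-2$ and $2k-1$. For other $k$ our bounds leave a logarithmic gap.

Brown (1975) posed the problem of an incompletely specified loss and treated weighted sums of coordinatewise losses. These correspond to diagonal matrices, and we claim no novelty for that case. Shinozaki (1980) studied Stein-type rules under classes of quadratic losses. Hwang (1985) considered monotone functions of one quadratic form, and Matsuda and Strawderman (2022) a structured family that arises for matrix means. Condition (2) appears in Bock (1975), the correction for a given $K$ in Berger (1976), and the asymptotic theory in Hansen (2008, 2016).

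The closest counting result comes from probability theory. Peres, Popov and Sousi (2013) used (2) to prove transience of self-interacting random walks. Answering their question, Eldan, Nazarov and Peres (2018) showed that any $k-1$ positive definite matrices satisfy (2) after a common change of coordinates. This yields a common improvement for $k-1$ losses, and it is the most that (2) can guarantee. Our results roughly double that number and show where all estimators fail.

Several of our tools are borrowed. The cutoff argument for admissibility follows Stein (1956) and Brown (1971). Divergence-free positive matrix fields are studied by Serre (2018). The two-hyperplane condition is the failure of the complement property of Balan, Casazza and Edidin (2006). The link between quadratic measurements and embeddings of projective space is due to Hopf (1940), and was used for phase retrieval by Wang and Xu (2019). We know of no earlier connection between these last two subjects and shrinkage.

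Section 2 sets out the framework and Section 3 gives the exact criterion. Section 4 treats rotation-invariant families. Section 5 treats losses that do not identify the error, and Section 6 treats focus parameters. Section 7 counts the losses, and Section 8 allows non-quadratic loss. Proofs are in the Appendix.

## 2 Shrinkage Rules and Asymptotic Risk

We use the local framework of Hansen (2008). The parameter is $\theta_n\in\mathbb R^k$, the unrestricted estimator is $\hat\theta_n$, and the restriction is $h(\theta)=0$ with $h:\mathbb R^k\to\mathbb R^r$.

**Assumption 1**

1. *$\theta_n=\theta_0+n^{-1/2}\delta$, where $\delta\in\mathbb R^k$ and $h(\theta_0)=0$.*
2. *The $k\times r$ derivative $H(\theta)=\partial h(\theta)'/\partial\theta$ is continuous near $\theta_0$, and $H=H(\theta_0)$ has rank $r\ge3$.*
3. *$\sqrt n(\hat\theta_n-\theta_n)\xrightarrow{d}Z\sim\mathrm N(0,V)$ with $V>0$, and $\hat V_n\xrightarrow{p}V$.*

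**Assumption 2** *$\mathcal K$ is a nonempty compact set of nonzero, symmetric, positive semidefinite $k\times k$ matrices.*

A *rule* is a measurable function $\eta:\mathbb R^r\to\mathbb R^k$. It defines the estimator

$$\hat\theta_n^*=\hat\theta_n-n^{-1/2}\eta\left(\sqrt n\,h(\hat\theta_n)\right). \tag{3}$$

By the delta method, $\sqrt n\,h(\hat\theta_n)\xrightarrow{d}Y=H'(Z+\delta)$. If $\eta$ is continuous, then $\sqrt n(\hat\theta_n^*-\theta_n)\xrightarrow{d}Z-\eta(Y)$. Hansen's generalized and targeted estimators have limits of this form. We define asymptotic risk as expected loss under the limit distribution, and for every rule we write

$$R(\eta,K,\delta)=\mathrm E\,(Z-\eta(Y))'K(Z-\eta(Y)). \tag{4}$$

The unrestricted estimator has $\eta=0$ and risk $\operatorname{tr}(KV)$.

We call $\mathcal K$ *improvable* if some rule satisfies

$$R(\eta,K,\delta)\le\operatorname{tr}(KV)\quad\text{for all }K\in\mathcal K\text{ and }\delta\in\mathbb R^k, \tag{5}$$

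and for each $K\in\mathcal K$ the inequality is strict at some $\delta$. If a family of positive definite matrices is not improvable, then $\eta=0$ is the only solution of (5), up to null sets. For any other solution, strict convexity would make $\eta/2$ a strict improvement.

When $r=k$, every estimator of $\delta$ based on $Z+\delta$ corresponds to a rule, and (4) is its exact risk. Randomization does not help, by Jensen's inequality. In a regular parametric model with $\hat\theta_n$ efficient, our impossibility results for $r=k$ therefore cover all estimator sequences that have limit distributions at every $\delta$ (van der Vaart, 1998, Theorem 7.10). When $r<k$, they concern adjustments that depend on the data through $Y$.

## 3 An Exact Criterion

Let $J=VH$, and let $D\eta$ denote the $k\times r$ Jacobian of $\eta$. Define

$$\operatorname{div}_K\eta=\operatorname{tr}(J'K\,D\eta).$$

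If $\eta$ is smooth, and it and its derivative are bounded, the identity of Stein (1981) gives

$$\operatorname{tr}(KV)-R(\eta,K,\delta)=\mathrm E\left[2\operatorname{div}_K\eta(Y)-\eta(Y)'K\eta(Y)\right]. \tag{6}$$

An *obstruction* for $\mathcal K$ consists of a Borel measure $\nu$ on $\mathbb R^r$ and a measurable function $K(y)$ with values in the convex hull of $\mathcal K$, subject to two requirements. The measure is nonzero, finite on bounded sets, and satisfies $\nu(tS)=t^2\nu(S)$ for all $t>0$ and Borel sets $S$. In addition,

$$\int\operatorname{tr}\left(J'K(y)\,D\xi(y)\right)\nu(dy)=0 \tag{7}$$

for all smooth compactly supported $\xi:\mathbb R^r\to\mathbb R^k$. Equation (7) says that the field $K(y)J\,\nu(dy)$ is divergence-free.

**Theorem 1** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\mathcal K$ is improvable.*

*(b) $\mathcal K$ has no obstruction.*

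*(c) There is a smooth $\psi:\mathbb R^r\setminus\{0\}\to\mathbb R^k$, homogeneous of degree $-1$, such that $\operatorname{div}_K\psi(y)>0$ for all $K\in\mathcal K$ and $y\ne0$.*

*(d) There are a smooth rule $\eta$ and constants $c,C>0$ such that, for all $K\in\mathcal K$ and all $y$,*

$$2\operatorname{div}_K\eta(y)-\eta(y)'K\eta(y)\ge c(1+|y|)^{-2}, \tag{8}$$

$$|D^i\eta(y)|\le C(1+|y|)^{-1-i},\qquad i=0,1,2. \tag{9}$$

An obstruction can be read as an improper prior $\nu$ on the parameter, together with a loss $K(y)$ assigned to each parameter value. For example, let $J=I$ and let $K$ have rank at most two. Area on a plane containing the range of $K$ is then an obstruction, which recovers Stein's dimension condition. With several matrices, $K(y)$ can rotate as $y$ moves. Obstructions can then exist even though every matrix has full rank.

Part (d) shows that any common improvement can be replaced by a uniform one. By (6) and (8), the gain is at least a constant times $(1+|H'\delta|)^{-2}$ throughout the family.

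Part (c) shows that the function $y/|y|^2$ in (1) need only be replaced by another function with the same homogeneity. Polynomials are dense in the $C^1$ norm on the sphere, so $\psi$ can be taken to be $p(y/|y|)/|y|$ for a vector polynomial $p$. For each degree, the condition in (c) is a system of linear inequalities in the coefficients of $p$.

The rule depends on the unknown matrix $J$, but a plug-in version is available.

**Theorem 2** *Under Assumptions 1 and 2, there is a function $\eta(y;J)$, determined by $\mathcal K$ and $r$, with the following property. If $\mathcal K$ is improvable at the true $(V,H)$, then estimator (3) with the rule $\eta(\cdot\,;\hat V_nH(\hat\theta_n))$ has asymptotic risk strictly below $\operatorname{tr}(KV)$ for every $K\in\mathcal K$ and every $\delta$.*

## 4 The Limit of Robustness

Fix a reference matrix $W>0$. Call $\mathcal K$ *rotation invariant about $W$* if the set of matrices $W^{-1/2}KW^{-1/2}$ is closed under orthogonal conjugation. This describes uncertainty about the loss with no preferred direction.

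**Theorem 3** *Under Assumptions 1 and 2 with $r=k$, a family that is rotation invariant about $W$ is improvable if and only if*

$$\operatorname{tr}(W^{-1}K)>2\lambda_{\max}(W^{-1}K)\quad\text{for all }K\in\mathcal K.$$

*In particular, for $\Lambda\ge1$, the family $\{K:W\le K\le\Lambda W\}$ is improvable if and only if $\Lambda<k-1$.*

This gives the exact extent of local robustness to the weight matrix. Once $\Lambda$ reaches $k-1$, every modification of the unrestricted estimator raises risk for some matrix in the family at some parameter value.

## 5 Losses That Do Not Identify the Error

Theorem 3 might suggest that a common improvement requires the weight matrices to be similar. The next result shows that a single linear relation removes any such requirement.

**Theorem 4** *Under Assumptions 1 and 2, suppose that every $K\in\mathcal K$ is positive definite. If there are nonzero vectors $u,v$ in the column space of $J$ such that*

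$$u'Kv=0\quad\text{for all }K\in\mathcal K, \tag{10}$$

*then $\mathcal K$ is improvable.*

Condition (10) says that the errors $u+v$ and $u-v$ receive the same loss from each member of the family. When $r=k$, the column space of $J$ is all of $\mathbb R^k$. The condition then holds exactly when the numbers $x'Kx$, $K\in\mathcal K$, fail to determine every $x$ up to sign. Recovering a vector from such measurements is the phase retrieval problem.

The contrast with Section 4 is already sharp for $r=k=3$. The family $\{I\le K\le2I\}$ is not improvable. The family $\{I\le K\le\Lambda I,\ K_{12}=0\}$ is improvable for every finite $\Lambda\ge 1$.

## 6 Focus Parameters

Suppose that a study reports $m$ linear combinations $a_j'\theta$, all computed from one estimate of $\theta$. Each reader uses a weighted sum of their squared errors, and the weights are known only to lie in a range. The family of losses is

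$$\mathcal K_\varepsilon=\Big\{\sum_{j=1}^m w_ja_ja_j':\ \varepsilon\le w_j\le1\Big\}.$$

A small $\varepsilon$ allows readers who care almost exclusively about one combination.

**Theorem 5** *Under Assumption 1 with $r=k$, suppose that $a_1,\dots,a_m$ span $\mathbb R^k$. If they lie in the union of two hyperplanes through the origin, then $\mathcal K_\varepsilon$ is improvable for every $\varepsilon\in(0,1]$. Otherwise $\mathcal K_\varepsilon$ is not improvable for any sufficiently small $\varepsilon>0$.*

As an example, let $\theta$ be the vector of differences between $k\ge3$ treatment means and a control mean. Suppose the reported quantities are pairwise comparisons, forming a connected graph on the $k+1$ groups. A set of comparisons spans $\mathbb R^k$ exactly when it connects all the groups.

If all pairs are reported, they cannot be divided between two hyperplanes, since a graph and its complement cannot both be disconnected. Now omit the comparison between groups 1 and 2. The comparisons involving group 1 leave group 2 isolated, and the remaining comparisons leave group 1 isolated.

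Thus a common improvement exists for every $\varepsilon$ if and only if at least one pairwise comparison is left out.

## 7 The Number of Loss Functions

Let $\operatorname{emb}(d)$ be the smallest dimension of a Euclidean space in which the real projective space $\mathbb{RP}^d$ embeds smoothly.

**Theorem 6** *Under Assumption 1:*

*(i) Every family of at most $\operatorname{emb}(r-1)$ positive definite weight matrices is improvable.*

*(ii) Some family of $2r-1$ positive definite weight matrices is not improvable.*

*For every $r\ge3$, $\operatorname{emb}(r-1)\ge\max\{r,\ 2r-6\log_2r-6\}$. If $r-1$ is a power of two, then $\operatorname{emb}(r-1)=2r-2$, so (i) and (ii) are sharp.*

Three restrictions can therefore serve any four readers with positive definite losses. Five can serve any eight, and nine any sixteen. In each case one more reader can make improvement impossible. We do not know whether $2r-2$ is the correct number for every $r$.

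Part (i) cannot be obtained from the trace condition. Take $r=k$ and the $k$ matrices $K_j=e_je_j'+I/k$, where the $e_j$ are the coordinate vectors. For an invertible $B$, let $Q=BB'$ and choose $j$ to maximize $Q_{jj}$. Then

$$\operatorname{tr}(B'K_jB)\le2Q_{jj}\le2\lambda_{\max}(B'K_jB).$$

Hence (2) fails in every coordinate system, already for $k$ losses.

## 8 Non-Quadratic Loss

The positive results extend to smooth losses by the expansion method of Stein (1956) and Brown (1966).

**Theorem 7** *Under Assumption 1, let $L_1,\dots,L_m$ be even $C^3$ functions on $\mathbb R^k$ whose derivatives up to order three grow at most polynomially. Suppose that the matrices $K_j=\mathrm E\,\nabla^2L_j(Z)$ are positive definite and form an improvable family. Then some smooth rule satisfies*

$$\mathrm E\,L_j(Z-\eta(Y))<\mathrm E\,L_j(Z)\quad\text{for all }j\text{ and }\delta.$$

By Theorem 6, improvability is automatic when $m\le\operatorname{emb}(r-1)$.

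## 9 Appendix

We write $\mathcal B(x,R)$ for an open ball and $|\cdot|$ for the Euclidean or Frobenius norm. The function $\phi$ is a smooth probability density supported in the unit ball. Constants denoted by $C$ may change from line to line.

**Lemma 1** *Let $k=r=3$ and $J=I$. There is no obstruction with $I\le K(y)\le\Lambda I$ and $K_{12}(y)=0$ for all $y$.*

**Proof:** Suppose there is one.

We first show that $\nu$ gives positive mass to every ball. Suppose $\nu(\mathcal B(x,\rho))=0$. Set $\rho_1^2=\rho^2(1+1/\Lambda)$, $s=|y-x|^2$, and

$$\xi(y)=(\rho_1^2-s)_+^2\,(y-x).$$

This function is $C^1$ with compact support, so (7) applies to it by mollification. We have

$$\operatorname{tr}(K(y)D\xi(y))\le(\rho_1^2-s)_+\left[3\Lambda(\rho_1^2-s)-4s\right].$$

The right side is strictly negative for $\rho^2\le s<\rho_1^2$, and the left side vanishes for $s\ge\rho_1^2$. Thus (7) forces $\nu(\mathcal B(x,\rho_1))=0$. Iterating gives $\nu=0$, a contradiction.

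Next we compare the mass along different vertical lines. Define the smooth functions

$$\sigma(x)=\int\phi(x-y)\,\nu(dy),\qquad A(x)=\int\phi(x-y)K(y)\,\nu(dy).$$

Then $\sigma I\le A\le\Lambda\sigma I$ and $A_{12}=0$. By (7), the rows of $A$ are divergence-free, so

$$\partial_1A_{11}+\partial_3A_{13}=0,\qquad\partial_2A_{22}+\partial_3A_{23}=0.$$

For $\alpha<\beta$ and either choice of sign, consider

$$G(t)=\int_{\alpha-\Lambda t}^{\beta+\Lambda t}A_{11}(x_1\pm t,x_2,s)\,ds,\qquad t\ge0.$$

By the first divergence equation, $G'(t)$ is a sum of two endpoint terms of the form $\Lambda A_{11}\pm A_{13}$. Both are nonnegative, since $|A_{13}|\le\Lambda\sigma\le\Lambda A_{11}$. Hence $G(t)\ge G(0)$. The same argument applies to $A_{22}$ and movements in $x_2$.

Now move from $p\in\mathbb R^2$ to $q\in\mathbb R^2$, first in $x_1$ and then in $x_2$. Using $\sigma\le A_{11}\le\Lambda A_{22}\le\Lambda^2\sigma$, we obtain

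$$\int_\alpha^\beta\sigma(p,s)\,ds\le\Lambda^2\int_{\alpha-2\Lambda|p-q|}^{\beta+2\Lambda|p-q|}\sigma(q,s)\,ds. \tag{11}$$

We use (11) twice. First take $p=0$ and average over $|q|\le R$, where $R\ge1$. This gives

$$\int_{-R}^R\sigma(0,s)\,ds\le\frac{\Lambda^2}{\pi R^2}\,\nu\big(\mathcal B(0,(2+2\Lambda)R+1)\big)\le C,$$

where the last step uses the homogeneity of $\nu$. Therefore

$$\int_{-\infty}^\infty\sigma(0,s)\,ds<\infty. \tag{12}$$

Second, let $\gamma=1/(12\Lambda)$ and $R\ge1/\gamma$. Take $q=0$, $\alpha=(1-2\gamma)R$ and $\beta=(1+2\gamma)R$ in (11), and integrate over $|p|\le2\gamma R$. Since $2\gamma+4\Lambda\gamma\le1/2$,

$$R^2\nu(\mathcal B(e_3,\gamma))=\nu(\mathcal B(Re_3,\gamma R))\le\int_{\mathcal B(Re_3,2\gamma R)}\sigma\le4\pi\gamma^2R^2\Lambda^2\int_{R/2}^\infty\sigma(0,s)\,ds.$$

Divide by $R^2$ and let $R\to\infty$. By (12), $\nu(\mathcal B(e_3,\gamma))=0$. This contradicts the first step. ■

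**Lemma 2** *Suppose that $a_1,\dots,a_m\in\mathbb R^d$ do not lie in the union of two hyperplanes through the origin. There are smooth compactly supported functions $\Phi_1,\dots,\Phi_{2d}:\mathbb R^d\to\mathbb R^d$ and a constant $C$, depending only on the $a_j$, with the following property. If $\kappa\ge0$, $f:\mathbb R^d\to\mathbb R^d$ is smooth, and $a_j'(Df)a_j\ge-\kappa$ everywhere for all $j$, then*

$$|f(0)|\le\sum_{l=1}^{2d}\Big|\int\Phi_l(z)'f(z)\,dz\Big|+C\kappa.$$

**Proof:** Let $T,T_1,\dots,T_d$ be independent random variables with a smooth density supported in $[0,1]$. For $c\ne0$, the function $t\mapsto c\,a_j'f(x+t\operatorname{sgn}(c)a_j)$ has derivative at least $-|c|\kappa$. Hence

$$c\,a_j'f(x)\le\mathrm E\left[c\,a_j'f(x+T\operatorname{sgn}(c)a_j)\right]+|c|\kappa. \tag{13}$$

Call $\mathrm E\,w'f(T_1u_1+\dots+T_iu_i)$ a *term of level $i$* if $w\in\mathbb R^d$ and $u_1,\dots,u_i$ are linearly independent.

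Suppose $i<d$. The span $S$ of $u_1,\dots,u_i$ lies in a hyperplane, so by hypothesis the $a_j$ outside $S$ span $\mathbb R^d$. Write $w=\sum_{a_j\notin S}c_ja_j$ and apply (13) to each nonzero summand. This bounds a term of level $i$ by a finite sum of terms of level $i+1$, plus a constant times $\kappa$. None of these choices depends on $f$.

Start from the term $w'f(0)$ of level zero and repeat this step $d$ times. At level $d$, the vector $T_1u_1+\dots+T_du_d$ has a smooth compactly supported density. Therefore

$$w'f(0)\le\int\Phi_w(z)'f(z)\,dz+C\kappa$$

for a smooth compactly supported $\Phi_w$. Taking $w=\pm e_1,\dots,\pm e_d$ proves the result. ■

**Lemma 3** *Let $a_1,\dots,a_m$ be as in Lemma 2. There is $\epsilon>0$ with the following property. If $K_1,\dots,K_m$ are symmetric with $|K_j-a_ja_j'|\le\epsilon$, and a smooth $g:\mathbb R^d\to\mathbb R^d$ satisfies*

$$2\operatorname{tr}(K_jDg)\ge g'K_jg\ge0\quad\text{everywhere, for all }j, \tag{14}$$

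*then $g=0$.*

**Proof:** For small $\epsilon$, the matrix $\bar K=\sum_jK_j$ is positive definite. Sum (14) over $j$, multiply by $\zeta^2$ for a smooth compactly supported $\zeta$, and integrate by parts:

$$\int\zeta^2g'\bar Kg\le-4\int\zeta\,\nabla\zeta'\bar Kg.$$

By the Cauchy-Schwarz inequality, $\int\zeta^2g'\bar Kg\le16\int\nabla\zeta'\bar K\nabla\zeta$. Choosing $\zeta$ to be a cutoff at scale $R$ shows that the average of $|g|$ over any ball of radius $R$ is at most $C/R$.

Let $P_t$ denote convolution with the $\mathrm N(0,tI_d)$ density. This density is a mixture of uniform densities on balls with radius distributed as $\sqrt t\,\chi_{d+2}$. Hence $P_t|g|\le C/\sqrt t$, and

$$M=\sup_{t>0}\sqrt t\,\|P_tg\|_\infty<\infty.$$

We show that $M=0$. From here on, constants depend only on the $a_j$.

Since $P_tg=P_{t/2}P_{t/2}g$, we have $\|DP_tg\|_\infty\le CM/t$. Also $\operatorname{tr}(K_jDP_tg)\ge0$. To see this, note that (14) gives $-\int\nabla\zeta'K_jg\ge0$ for nonnegative test functions $\zeta$. The inequality extends to Gaussian densities by truncation and dominated convergence, since the integrals of $|g|$ over unit balls are bounded.

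Fix $x$ and $t$. Set $\ell=\sqrt{t/\epsilon}$ and $f(z)=P_tg(x+\ell z)$. Then

$$a_j'(Df)a_j\ge\operatorname{tr}(K_jDf)-\epsilon|Df|\ge-CM\sqrt{\epsilon/t}.$$

Moreover, $\|P_sf\|_\infty=\|P_{t+s\ell^2}g\|_\infty\le M/(\ell\sqrt s)$. The heat equation gives

$$\int\Phi_l'f=\int\Phi_l'P_1f-\frac12\int_0^1\!\!\int(\Delta\Phi_l)'P_sf\,dz\,ds,$$

so $|\int\Phi_l'f|\le CM/\ell=CM\sqrt{\epsilon/t}$.

Lemma 2 now yields $\sqrt t\,|P_tg(x)|\le C\sqrt\epsilon\,M$. Taking the supremum over $x$ and $t$ gives $M\le C\sqrt\epsilon\,M$. For small $\epsilon$ this forces $M=0$, and hence $g=0$. ■

**Proof of Theorem 1:** *(a) implies (b).* Let $\eta$ be an improving rule. Projecting $\eta$ on the span of the ranges of the matrices in $\mathcal K$ changes none of the risks. Finitely many of these ranges span that space, so we may assume $\mathrm E|\eta(Y)|^2<\infty$ for every value of $\mu=H'\delta$. The functions

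$$b(\mu)=\mathrm E\,\eta(Y),\qquad\Gamma_K(\mu)=\operatorname{tr}(KV)-R(\eta,K,\delta)$$

are then smooth on $\mathbb R^r$.

Let $\Omega=H'VH$. We have $\mathrm E[Z\mid Y]=J\Omega^{-1}(Y-\mu)$ and $Db(\mu)=\mathrm E[\eta(Y)(Y-\mu)']\Omega^{-1}$. Thus $\mathrm E\,Z'K\eta(Y)=\operatorname{div}_Kb(\mu)$, and Jensen's inequality gives

$$0\le\Gamma_K\le2\operatorname{div}_Kb-b'Kb. \tag{15}$$

All terms are linear in $K$. Hence (15) holds on the convex hull of $\mathcal K$, and $\int\Gamma_K(\mu)\,d\mu>0$ for every $K$ in that hull.

Suppose that $(\nu,K(\cdot))$ is an obstruction. Fix $x$ and apply (7) to $\xi(y)=\zeta(y)^2b(x+y)$, where $\zeta$ is smooth with compact support. Writing $K=K(y)$ and $b=b(x+y)$, we find from (15) that

$$\begin{aligned}\int\zeta^2\,\Gamma_{K(y)}(x+y)\,d\nu&\le\int\left(-4\zeta\,b'KJ\nabla\zeta-\zeta^2b'Kb\right)d\nu\\&\le4\int(J\nabla\zeta)'K(J\nabla\zeta)\,d\nu.\end{aligned}$$

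Choose $\zeta$ equal to one for $|y|\le R$ and zero for $|y|\ge R^2$, with $|\nabla\zeta|\le C/(|y|\log R)$. Since $\nu(\mathcal B(0,t))$ is proportional to $t^2$, the last integral is $O(1/\log R)$.

Letting $R\to\infty$ gives $\int\Gamma_{K(y)}(x+y)\,\nu(dy)=0$ for every $x$. Integrating over $x$ and applying Tonelli's theorem contradicts $\int\Gamma_{K(y)}(\mu)\,d\mu>0$.

*(b) implies (c).* Let $\mathbb S$ be the unit sphere in $\mathbb R^r$. As $\psi$ ranges over smooth functions homogeneous of degree $-1$, the functions $(\omega,K)\mapsto\operatorname{div}_K\psi(\omega)$ form a linear subspace of $C(\mathbb S\times\mathcal K)$. If (c) fails, this subspace misses the open convex cone of strictly positive functions. By the Hahn-Banach and Riesz theorems, there is a nonzero finite positive measure $\Pi$ on $\mathbb S\times\mathcal K$ such that

$$\int\operatorname{div}_K\psi(\omega)\,d\Pi(\omega,K)=0\quad\text{for all such }\psi. \tag{16}$$

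Define

$$\nu(S)=\int\!\!\int_0^\infty1(t\omega\in S)\,t\,dt\,d\Pi(\omega,K).$$

This measure is nonzero, finite on bounded sets, and homogeneous of degree two. Let $K(y)$ be the conditional mean of $K$ under $\Pi$ given $\omega=y/|y|$.

For a smooth compactly supported $\xi$, the function $\psi(y)=\int_0^\infty\xi(ty)\,dt$ is smooth away from zero and homogeneous of degree $-1$. Its derivative is $D\psi(\omega)=\int_0^\infty D\xi(t\omega)\,t\,dt$. For this $\psi$, equation (16) is (7). Thus $(\nu,K(\cdot))$ is an obstruction.

*(c) implies (d).* By compactness and homogeneity, $\operatorname{div}_K\psi(y)\ge c_0|y|^{-2}$ for some $c_0>0$ and all $K\in\mathcal K$. Since $r\ge3$, both $\psi$ and $D\psi$ are locally integrable. The boundary term from integration by parts outside a ball of radius $\rho$ is $O(\rho^{r-2})$, so $D\psi$ is also the weak derivative of $\psi$ on $\mathbb R^r$.

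The smooth function $\psi*\phi$ therefore satisfies $\operatorname{div}_K(\psi*\phi)\ge c_0(1+|y|)^{-2}$. It satisfies (9) by homogeneity for $|y|\ge2$ and by smoothness for $|y|\le2$. Then $\eta=\tau\,\psi*\phi$ satisfies (8) for small $\tau>0$, because the first term in (8) is linear in $\tau$ and the second is quadratic.

*(d) implies (a).* This follows from (6). ■

**Proof of Theorem 2:** Let $\mathcal U$ be the set of $k\times r$ matrices $J$ for which some smooth rule satisfies (8) and (9). By (9), a rule that works at one $J$ works in a neighborhood of it, with $c/2$ in place of $c$. Thus $\mathcal U$ is open.

Combine these rules with a locally finite continuous partition of unity on $\mathcal U$. This defines a jointly continuous function $\eta(y;J)$. The left side of (8) is concave in the rule, so (8) holds for $\eta(\cdot\,;J)$ at each $J\in\mathcal U$, with some positive constant. Set $\eta(\cdot\,;J)=0$ outside $\mathcal U$.

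If $\mathcal K$ is improvable, the true $J$ lies in $\mathcal U$ by Theorem 1. Since $\hat V_nH(\hat\theta_n)\xrightarrow{p}J$, the continuous mapping theorem gives $\sqrt n(\hat\theta_n^*-\theta_n)\xrightarrow{d}Z-\eta(Y;J)$. The result follows from (6). ■

The next two proofs use a change of variables. For an $r\times d$ matrix $B$ and a function $\tilde\eta:\mathbb R^d\to\mathbb R^d$, set $\tilde K=(JB)'K(JB)$ and $\eta(y)=JB\tilde\eta(B'y)$. By the chain rule,

$$\operatorname{div}_K\eta=\operatorname{tr}(\tilde K\,D\tilde\eta),\qquad\eta'K\eta=\tilde\eta'\tilde K\tilde\eta, \tag{17}$$

where the right sides are evaluated at $B'y$.

**Proof of Theorem 3:** Apply (17) with the invertible matrix $B=J^{-1}W^{-1/2}$. In checking Theorem 1(c), we may then assume $J=W=I$. For $\psi_0(y)=y/|y|^2$ and a unit vector $\omega$,

$$\operatorname{div}_K\psi_0(\omega)=\operatorname{tr}(K)-2\omega'K\omega.$$

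This proves sufficiency.

Conversely, suppose $\psi$ satisfies Theorem 1(c). By invariance, so does $O'\psi(Oy)$ for every orthogonal $O$, and so does its average over $O$. The average commutes with the orthogonal group, so it equals $c\psi_0$ for a constant $c$. Hence $c(\operatorname{tr}(K)-2\omega'K\omega)>0$ for all $\omega$ and $K$. Averaging over $\omega$ gives $c(1-2/k)\operatorname{tr}(K)>0$, so $c>0$ and the trace condition follows.

For the family $I\le K\le\Lambda I$, the least favorable eigenvalues are $(\Lambda,1,\dots,1)$. The condition becomes $\Lambda<k-1$. ■

**Proof of Theorem 4:** Positive definiteness and (10) imply that $u$ and $v$ are linearly independent. Since $J$ has rank $r\ge3$, we can choose an $r\times3$ matrix $B$ such that $JB$ has rank three and first two columns $u$ and $v$.

The matrices $\tilde K=(JB)'K(JB)$ form a compact family of positive definite $3\times3$ matrices with $\tilde K_{12}=0$. After rescaling $B$, they satisfy $I\le\tilde K\le\Lambda I$ for some $\Lambda$. Their convex hull has the same properties.

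By Lemma 1 and Theorem 1, applied with $k=r=3$ and $V=H=I$, there is a rule $\tilde\eta$ satisfying (8) and (9) for this family. By (17), the rule $\eta(y)=JB\tilde\eta(B'y)$ makes the integrand in (6) strictly positive for every $K\in\mathcal K$. ■

**Proof of Theorem 5:** The family $\mathcal K_\varepsilon$ is compact and positive definite. Suppose the $a_j$ lie in two hyperplanes with normals $u$ and $v$. Then $(u'a_j)(a_j'v)=0$ for all $j$, and Theorem 4 applies.

Suppose instead that they do not. The matrices $K_j=a_ja_j'+\varepsilon\sum_{i\ne j}a_ia_i'$ belong to $\mathcal K_\varepsilon$, and they satisfy the hypothesis of Lemma 3 for all small $\varepsilon$. If $\mathcal K_\varepsilon$ were improvable, Theorem 1 would provide a rule $\eta$ satisfying (8). The function $g(x)=\eta(J'x)$ would then satisfy (14), with the first inequality strict. This is impossible, since Lemma 3 gives $g=0$. ■

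**Proof of Theorem 6:** For (i), suppose that positive definite matrices $K_1,\dots,K_m$ are not improvable. Let $A_j=J'K_jJ$. By Theorem 4, the equations $x'A_jy=0$, $j=1,\dots,m$, imply that $x=0$ or $y=0$.

On the ellipsoid $\{x\in\mathbb R^r:x'A_mx=1\}$, define

$$F(x)=(x'A_1x,\dots,x'A_{m-1}x).$$

If $F(x)=F(y)$, then $(x-y)'A_j(x+y)=0$ for all $j\le m$, so $y=\pm x$. If a tangent vector $w$ at $x$ satisfies $DF(x)w=0$, then $w'A_jx=0$ for all $j\le m$, so $w=0$.

Thus $F$ induces an injective immersion of the compact manifold $\mathbb{RP}^{r-1}$ into $\mathbb R^{m-1}$, which is an embedding. Hence $m>\operatorname{emb}(r-1)$, proving (i).

For (ii), let $a_j=(1,j,\dots,j^{r-1})'$ for $j=1,\dots,2r-1$. A hyperplane through the origin contains at most $r-1$ of these vectors, so two hyperplanes cannot contain them all. Choose positive definite $r\times r$ matrices $\tilde K_j$ close enough to $a_ja_j'$ for Lemma 3 to apply. With $\Omega=H'VH$, set

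$$K_j=H\tilde K_jH'+\left(V^{-1}-H\Omega^{-1}H'\right).$$

The matrix in parentheses is positive semidefinite, annihilates $J$, and is positive definite on the null space of $H'$. Therefore $K_j>0$ and $J'K_j=\Omega\tilde K_jH'$.

Suppose a smooth rule $\eta$ satisfied (8) for these matrices. Then $g(x)=H'\eta(\Omega x)$ would satisfy

$$2\operatorname{tr}(\tilde K_jDg)=2\operatorname{div}_{K_j}\eta>\eta'K_j\eta\ge g'\tilde K_jg.$$

Lemma 3 gives $g=0$, contradicting the strict inequality. By Theorem 1, the family is not improvable.

It remains to bound $\operatorname{emb}(d)$ for $d=r-1$. A closed $d$-manifold does not embed in $\mathbb R^d$, so $\operatorname{emb}(d)\ge r$. By Whitney's theorem, $\operatorname{emb}(d)\le2d$. If $d$ is a power of two, $\mathbb{RP}^d$ does not embed smoothly in $\mathbb R^{2d-1}$ (Milnor and Stasheff, 1974, §11), so $\operatorname{emb}(d)=2r-2$.

For general $d$, let $\alpha(j)$ be the number of ones in the binary expansion of $j\ge1$. Davis (1984) proved that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$. Take $j=\lfloor d/2-\log_2d\rfloor$. If $j\ge1$, then $\alpha(j)\le\log_2d$, so that projective space is a submanifold of $\mathbb{RP}^d$. It follows that

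$$\operatorname{emb}(d)>4j-2\alpha(j)\ge2d-6\log_2d-4\ge2r-6\log_2r-6.$$

If $j<1$, the last expression is negative and the bound is trivial. ■

**Proof of Theorem 7:** Let $\eta$ satisfy (8) and (9) for $K_1,\dots,K_m$. For $t\ge1$, set $\eta_t(y)=t^{-1}\eta(y/t)$. This rule satisfies (8) and (9) with $t+|y|$ in place of $1+|y|$.

Let $\mu=H'\delta$ and $\rho=t+|\mu|$. Since $t+|\mu+w|\ge\rho/(1+|w|)$ for all $w$, Taylor's theorem gives

$$\begin{aligned}L_j(Z)-L_j(Z-\eta_t(Y))={}&\nabla L_j(Z)'\left[\eta_t(\mu)+D\eta_t(\mu)H'Z\right]\\&-\tfrac12\eta_t(\mu)'\nabla^2L_j(Z)\eta_t(\mu)+U.\end{aligned}$$

Here $|U|$ is at most $\rho^{-3}$ times a polynomial in $|Z|$ that does not depend on $t$ or $\mu$.

Evenness gives $\mathrm E\nabla L_j(Z)=0$, and Stein's identity gives $\mathrm E[\nabla L_j(Z)Z']=K_jV$. The expected gain is therefore

$$\operatorname{div}_{K_j}\eta_t(\mu)-\tfrac12\eta_t(\mu)'K_j\eta_t(\mu)+\mathrm EU\ge\tfrac c2\rho^{-2}-C\rho^{-3}.$$

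Since $\rho\ge t$, this is positive for all $j$ and $\delta$ once $t$ is large. ■
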